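\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\bf A short proof of the tightness guarantee for SyncRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the semidefinite programming (SDP) relaxation behind SyncRank has a unique, rank-one solution with probability $1-\mathcal O(n^{-2})$ under Gaussian noise of level $\sigma\le c_0\sqrt{n/\log n}$. Earlier proofs use contraction arguments to show that the estimator barely moves when the noise attached to one item is removed. We delete the item and compare optimal values instead. This bounds each dual variable from below in a few lines, and the dual certificate needs nothing more. The proof also gives explicit constants: the relaxation is tight with probability tending to one for every fixed $c_0<1$.
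\end{abstract}

\section{Introduction}

Ranking from pairwise comparisons asks for one ordering of $n$ items that best explains noisy measurements of their differences. SyncRank~\cite{cucuringu} places the items on the unit circle, which turns this task into angular synchronization~\cite{singer}. The natural estimator $\hat x$ maximizes a Hermitian form over vectors with unit-modulus entries. This problem is nonconvex, and one would like to know when its SDP relaxation solves it exactly.

The main theorem of Rao~\cite[Theorem~2.1]{rao} states that it does so, with high probability, for Gaussian noise $\sigma W$ with $\sigma\le c_0\sqrt{n/\log n}$. In the language of phase synchronization, this result is due to Zhong and Boumal~\cite[Theorem~5]{zhong}. The difficulty is that the dual certificate is built from $\hat x$, which depends on all of $W$.

Our proof rests on one observation. The dual variable of item $k$ is at least half the amount by which the optimal value increases when $k$ is added to the other items. To bound that increase from below, it suffices to solve the problem without $k$ and then insert $k$ at its best angle. The solution without $k$ is independent of the $k$-th row of $W$, so a scalar Gaussian tail bound applies. We never need to know how close that solution is to $\hat x$.

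\subsection{Related Works}

Bandeira, Boumal and Singer~\cite{bbs} proved tightness for $\sigma\le n^{1/4}/18$. We use their dual certificate, and Lemma~\ref{lem:corr} is a crude form of their Lemma~4.1. Their range of $\sigma$ is limited by their bound on $\|W\hat x\|_\infty$.

Zhong and Boumal~\cite{zhong} reached the order $\sqrt{n/\log n}$ by bounding that quantity sharply. They run the generalized power method on the data and on $n$ leave-one-out copies. They then prove local contraction in a quotient metric, keep the $n+1$ trajectories close by induction, and pass to the limit by a separate deterministic argument. Ling~\cite{ling} extends this method to the orthogonal group, and Rao~\cite{rao} follows its outline. Since \cite[Section~4.6]{rao} takes the positivity of the certificate as a hypothesis, \cite{zhong} is the reference for a complete argument along these lines.

Zhang~\cite{zhang} gives a different proof, valid for $\sigma\le\frac13\sqrt{n/\log n}$ and large $n$, as part of a study of higher noise levels and low-rank factorizations. His Corollary~2.4 already reduces tightness to a lower bound on the moduli of the entries of $C\hat x$, where $C$ is the data matrix. He obtains that bound by approximating $\hat x$ with fixed points of a family of Lipschitz maps and applying a leave-one-out analysis to those fixed points.

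We take the idea of gaining independence by leaving out one item from~\cite{zhong}. Comparing systems of $n-1$ and $n$ variables is also the basic step of the cavity method~\cite{mpv}. Our contribution is to bound the dual variables by the elementary comparison in Theorem~\ref{thm:deletion}, which replaces the whole stability analysis of the proofs above. We have not seen it used for this purpose before.

\section{Theorem}

\subsection{Ranking Data Model}

Let $n\ge2$ and $\T^n=\{x\in\mathbb C^n:|x_1|=\dots=|x_n|=1\}$. The observations are
\begin{equation}\label{eq:model}
C=zz^*+\sigma W .
\end{equation}
Here the \textbf{ranking vector} $z\in\T^n$ is fixed, and $\sigma>0$ is the \textbf{noise level}. The \textbf{noise matrix} $W$ is Hermitian with zero diagonal. Its entries above the diagonal are independent $\mathcal{CN}(0,1)$ variables, so their real and imaginary parts are independent $\mathcal N(0,\frac12)$. The ranking problem and its relaxation are
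\begin{align}
&\text{maximize}\quad x^*Cx &&\text{subject to}\quad x\in\T^n, \tag{P}\label{eq:P}\\
&\text{maximize}\quad \Trace(CX) &&\text{subject to}\quad \diag(X)=\mathbf 1,\quad X\succeq0. \tag{SDP}\label{eq:SDP}
\end{align}

\textbf{Conventions}: Diagonal noise would only add a constant to both objectives. If the model in~\cite{rao} is read as having all $n^2$ noise entries independent, the objectives must be replaced by their real parts. This replaces $W$ by $(W+W^*)/2$, which off the diagonal is our model with noise level $\sigma/\sqrt2$. The theorem below therefore covers that reading too. We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_k$ for the $k$-th coordinate vector.

\subsection{Main result}

\begin{theorem}[Tightness of the Relaxation]\label{thm:main}
Let $c_0=1/30$. If
\begin{equation}\label{eq:noise}
\sigma\le c_0\sqrt{\frac{n}{\log n}},
\end{equation}
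then with probability at least $1-n^{-2}-2e^{-n}$ the global maximizer $\hat x$ of \eqref{eq:P} is unique up to a global phase, and $\hat x\hat x^*$ is the unique solution of \eqref{eq:SDP}.

More generally, for any $t>0$ the same conclusion holds with probability at least $1-ne^{-t^2}-2e^{-n}$ whenever
\begin{equation}\label{eq:general}
\sigma<\frac{\sqrt n}{t+21}.
\end{equation}
\end{theorem}

The first statement is \cite[Theorem~2.1]{rao} with an explicit constant. The second gives \textbf{better constants} for large $n$. With $t=\sqrt{3\log n}$, every $c_0<1/\sqrt3$ yields failure probability $\mathcal O(n^{-2})$. With $t=(1+\varepsilon)\sqrt{\log n}$ for a fixed $\varepsilon\in(0,1)$, the constant $c_0=1-\varepsilon$ yields failure probability tending to zero.

\subsection{Steps}

The argument has three parts:
\begin{enumerate}
\item \textbf{Deletion}: For each $k$, solve the problem without item $k$. The solution correlates with $z$ and is independent of row $k$ of $W$ (Section~\ref{sec:framework}).
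\item \textbf{Reinsertion}: Put item $k$ back and compare with $\hat x$. This bounds the $k$-th dual variable from below (Section~\ref{sec:deletion}).
\item \textbf{Certification}: Check that large dual variables make $\hat x\hat x^*$ the unique optimum (Section~\ref{sec:unique}).
\end{enumerate}

\section{Proof of Theorem}

\subsection{Analytical Framework}\label{sec:framework}

Remove the diagonal of $C$ by setting
\[
A=C-I=zz^*-I+\sigma W,\qquad f(v)=v^*Av .
\]
On $\T^n$ we have $f(x)=x^*Cx-n$, so \eqref{eq:P} amounts to maximizing $f$. Let $\hat x$ be any maximizer. One exists by compactness.

\subsubsection*{Auxiliary Problems}

For each $k$, let $y^{(k)}$ maximize $f$ over the compact set
\[
\T_k=\{v\in\mathbb C^n:\ v_k=0,\ \ |v_j|=1\text{ for all }j\ne k\}.
\]
On $\T_k$, the function $f$ does not involve row or column $k$ of $W$. We break ties lexicographically in $\mathbb R^{2n}$, so that $y^{(k)}$ is a measurable function of the remaining entries of $W$.

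\begin{lemma}[Correlation with the Ranking Vector]\label{lem:corr}
For every $k$, we have $|z^*y^{(k)}|\ge n-1-2\sigma\|W\|$.
\end{lemma}

\begin{proof}
Write $y=y^{(k)}$ and $u=z-z_ke_k\in\T_k$. Then $\|y\|^2=\|u\|^2=z^*u=n-1$. Using first $|z^*y|\le n-1$ and then $f(y)\ge f(u)$,
\[
(n-1)|z^*y|\ \ge\ |z^*y|^2\ \ge\ (n-1)^2+\sigma(u^*Wu-y^*Wy)\ \ge\ (n-1)^2-2(n-1)\sigma\|W\|. \qedhere
\]
\end{proof}

\subsubsection*{Gaussian Estimates}

The distribution of the noise is used only in the next lemma.

\begin{lemma}[Two Tail Bounds]\label{lem:tails}
Let $g_k=(Wy^{(k)})_k$. For every $t>0$,
\[
\Prob\Big(\max_k|g_k|>t\sqrt n\Big)\le ne^{-t^2},
\qquad
\Prob\big(\|W\|>7\sqrt n\big)\le 2e^{-n}.
\]
\end{lemma}

\begin{proof}
The entries $W_{kj}$, $j\ne k$, are independent $\mathcal{CN}(0,1)$ variables, independent of $y^{(k)}$. Given $y^{(k)}$, the sum $g_k=\sum_{j\ne k}W_{kj}y^{(k)}_j$ is therefore $\mathcal{CN}(0,n-1)$. Thus $|g_k|^2/(n-1)$ is exponential with mean one, and a union bound over $k$ gives the first claim.

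The second claim is the standard net argument~\cite[Chapter~4]{vershynin}. By comparing volumes, the unit sphere of $\mathbb C^n=\mathbb R^{2n}$ has a $\frac14$-net with at most $9^{2n}\le e^{5n}$ points. Take a unit vector $v$ with $|v^*Wv|=\|W\|$. A nearest net point $u$ satisfies
\[
|u^*Wu|\ge\|W\|-2\|u-v\|\,\|W\|\ge\tfrac12\|W\|.
\]
For each fixed unit vector $u$, the variable $u^*Wu$ is a centered real Gaussian of variance $2\sum_{j<k}|u_j|^2|u_k|^2\le1$. A union bound over the net gives $\Prob(\|W\|>7\sqrt n)\le e^{5n}\cdot2e^{-49n/8}\le2e^{-n}$.
\end{proof}

\subsection{Proof of the Deletion Inequality}\label{sec:deletion}

This is the key step. It holds for every Hermitian matrix $A$ with zero diagonal.

\begin{theorem}[Deletion Inequality]\label{thm:deletion}
Let $\mu_k=|(A\hat x)_k|$. Then, for every $k$,
\begin{equation}\label{eq:deletion}
(A\hat x)_k=\mu_k\hat x_k
\qquad\text{and}\qquad
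\mu_k\ge|(Ay^{(k)})_k| .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: Inserting one item}.
Since $A_{kk}=0$, for $v\in\T_k$ and $|s|=1$ we have
\[
f(v+se_k)=f(v)+2\re\big(\bar s\,(Av)_k\big).
\]
The maximum over $s$ is $f(v)+2|(Av)_k|$, and it is attained exactly when $(Av)_k=|(Av)_k|\,s$.

Now take $v=\hat x-\hat x_ke_k\in\T_k$, for which $(Av)_k=(A\hat x)_k$. The choice $s=\hat x_k$ is optimal because $\hat x$ is a maximizer. Hence $(A\hat x)_k=\mu_k\hat x_k$ and $f(\hat x)=f(v)+2\mu_k$.

\medskip
\noindent\textbf{Step 2: Comparing values}.
Inserting the best phase into $y^{(k)}$ gives a point of $\T^n$, which cannot beat $\hat x$. Likewise, $v$ cannot beat $y^{(k)}$ on $\T_k$. Therefore
\[
f(y^{(k)})+2|(Ay^{(k)})_k|\ \le\ f(\hat x)\ =\ f(v)+2\mu_k\ \le\ f(y^{(k)})+2\mu_k . \qedhere
\]
\end{proof}

\subsection{Uniqueness of the Optimum}\label{sec:unique}

We use the certificate of~\cite{bbs}, and include its proof.

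\begin{theorem}[Dual Certificate]\label{thm:cert}
If $\mu_k+1>\sigma\|W\|$ for every $k$, then $\hat x\hat x^*$ is the unique solution of \eqref{eq:SDP}, and $\hat x$ is the unique maximizer of \eqref{eq:P} up to a global phase.
\end{theorem}

\begin{proof}
\textbf{Step 1: Positivity}.
Consider the Hermitian matrix
\[
S=\diag(\mu)-A=\diag(\mu)+I-zz^*-\sigma W .
\]
For every nonzero $v$ orthogonal to $z$,
\[
v^*Sv\ge\Big(\min_k\mu_k+1-\sigma\|W\|\Big)\|v\|^2>0 .
\]
So $S$ is positive definite on a subspace of dimension $n-1$. By the Courant--Fischer theorem, it has at least $n-1$ positive eigenvalues. By \eqref{eq:deletion}, $S\hat x=0$, which accounts for the remaining eigenvalue. Thus $S\succeq0$ and $\ker S=\mathbb C\hat x$.

\medskip
\noindent\textbf{Step 2: Optimality and uniqueness}.
Since $C=\diag(\mu)+I-S$, every feasible $X$ satisfies
\[
\Trace(CX)=n+\sum_k\mu_k-\Trace(SX).
\]
The quantity $\Trace(SX)=\|S^{1/2}X^{1/2}\|_F^2$ is nonnegative, and it vanishes exactly when the range of $X$ lies in $\ker S=\mathbb C\hat x$. As $\diag(X)=\mathbf 1$, this happens exactly when $X=\hat x\hat x^*$.

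Finally, if $x$ is another maximizer of \eqref{eq:P}, then $xx^*$ is feasible and has the same objective value as $\hat x\hat x^*$. Hence $xx^*=\hat x\hat x^*$, that is, $x=e^{i\theta}\hat x$ for some real $\theta$.
\end{proof}

\subsubsection*{Final Verification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $y^{(k)}_k=0$, we have $(Ay^{(k)})_k=z_k\,(z^*y^{(k)})+\sigma g_k$. Theorem~\ref{thm:deletion} and Lemma~\ref{lem:corr} give
\[
\mu_k+1\ \ge\ |z^*y^{(k)}|-\sigma|g_k|+1\ \ge\ n-2\sigma\|W\|-\sigma|g_k| .
\]
Theorem~\ref{thm:cert} therefore applies as soon as
\begin{equation}\label{eq:criterion}
\sigma\Big(3\|W\|+\max_k|g_k|\Big)<n .
\end{equation}
By Lemma~\ref{lem:tails}, with probability at least $1-ne^{-t^2}-2e^{-n}$ the left side is at most $\sigma(21+t)\sqrt n$. Under \eqref{eq:general}, this is less than $n$. This proves the general statement.

For the first statement, take $t=\sqrt{3\log n}$, so that $ne^{-t^2}=n^{-2}$. Since $\sqrt{\log n}>0.8$ for $n\ge2$, we have $t+21<30\sqrt{\log n}$. Hence \eqref{eq:noise} implies \eqref{eq:general}.
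\end{proof}

\section{Conclusion}

We have proved the tightness guarantee for SyncRank from a comparison of optimal values, two Gaussian tail bounds and the usual dual certificate. The certificate needs only lower bounds on the dual variables, and optimality supplies them directly. No iteration, contraction estimate or bound on $\|W\hat x\|_\infty$ is involved.

The longer arguments remain useful for their other conclusions, such as convergence of the power method and entrywise error bounds~\cite{zhong}, which are not part of the theorem proved here. Our bound allows every constant below $1$ in front of $\sqrt{n/\log n}$, with probability tending to one. We do not address whether tightness fails for constants above $1$.

\begin{thebibliography}{9}

\bibitem{bbs}
A.~S. Bandeira, N.~Boumal and A.~Singer.
Tightness of the maximum likelihood semidefinite relaxation for angular synchronization.
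\emph{Mathematical Programming} 163 (2017), 145--167. Numbering as in arXiv:1411.3272.

\bibitem{cucuringu}
M.~Cucuringu.
Sync-Rank: robust ranking, constrained ranking and rank aggregation via eigenvector and SDP synchronization.
\emph{IEEE Transactions on Network Science and Engineering} 3 (2016), 58--79.

\bibitem{ling}
S.~Ling.
Improved performance guarantees for orthogonal group synchronization via generalized power method.
\emph{SIAM Journal on Optimization} 32 (2022). arXiv:2012.00470.

\bibitem{mpv}
M.~M\'ezard, G.~Parisi and M.~A. Virasoro.
\emph{Spin Glass Theory and Beyond}. World Scientific, 1987.

\bibitem{rao}
Y.~Rao.
A theoretical guarantee for SyncRank. arXiv:2509.22766, 2025.

\bibitem{singer}
A.~Singer.
Angular synchronization by eigenvectors and semidefinite programming.
\emph{Applied and Computational Harmonic Analysis} 30 (2011), 20--36.

\bibitem{vershynin}
R.~Vershynin.
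\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{zhang}
A.~Y. Zhang.
Tightness of SDP and Burer--Monteiro factorization for phase synchronization in high-noise regime.
arXiv:2510.01522, 2025.

\bibitem{zhong}
Y.~Zhong and N.~Boumal.
Near-optimal bounds for phase synchronization.
\emph{SIAM Journal on Optimization} 28 (2018), 989--1016. Numbering as in the March 2017 version of arXiv:1703.06605.

\end{thebibliography}

\end{document}
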